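# Exact Predictive Checks for Bayesian Model Criticism: A Square-Root Law for Data Splitting in Algebraic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive check compares data with replicated data through a diagnostic chosen by the modeler. Holdout checks calibrate this comparison by splitting the data, but their guarantee is asymptotic and covers only asymptotically normal diagnostics in regular models. We study how much data must be set aside to make the calibration exact. For i.i.d. models with known polynomial constraints on bounded moments, we construct a randomized check, the exact predictive check (EPC). Its $p$-value is exactly uniform in finite samples, for every diagnostic and every distribution in the model, singular ones included.

Suppose $k=o(n)$ of the $n$ observations are set aside. In smooth algebraic models, such as Gaussian mixtures, latent class models and factor analysis, the EPC attains the local power envelope at almost every parameter when $k/\sqrt n\to\infty$. Conversely, if some centered, square-integrable log-likelihood ratio is not a combination of scores, no check that is exact for every diagnostic attains the envelope unless $k/\sqrt n\to\infty$. In Gaussian mixtures and latent class models with at least two components, $k=o(\sqrt n)$ leaves every such check with trivial power against all $n^{-1/2}$-local alternatives. The construction is explicit, but its constants are large.

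## 1 Introduction

Predictive checks let the modeler decide which features of the data matter. The modeler picks a diagnostic $d$, and the check locates its observed value among its values on replicated data. The resulting $p$-value is easy to interpret only if it is *calibrated*, meaning uniform when the model is correct.

The posterior predictive check (Rubin, 1984) is not calibrated in general. Moran, Blei and Ranganath (2024) address this with the holdout predictive check (HPC), which fits the model to one part of the data, $\mathbf y^{\rm obs}$, and evaluates the diagnostic on the rest, $\mathbf y^{\rm new}$. They prove asymptotic calibration for asymptotically normal diagnostics in regular parametric models.

Their paper leaves two difficulties. Its topic model and factor analysis studies fall outside the theorem, and the factor analysis $p$-values are reported to be imperfectly calibrated. It also notes that the split can reduce power. So can splitting give calibration for *every* diagnostic in such models, and how large must the split be?

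We answer this for exact, finite-sample calibration. Let $\mathbf y^{\rm obs}$ contain $k$ of $n$ i.i.d. observations.

- **Calibration.** From any polynomial constraints that the model places on bounded moments, we build a check that is exactly calibrated for every diagnostic. This needs no smoothness or identifiability (Theorem 1).
- **Power.** If $\sqrt n\ll k\ll n$, the replicates asymptotically refresh the fluctuations of the data along the constraints and preserve all others (Theorem 2). In smooth algebraic models this gives optimal local power at almost every parameter (Theorem 4).
- **Necessity.** Exact calibration for every diagnostic forces a replicate to preserve each log-likelihood ratio up to $O_P(k)$. In smooth curved models, optimal local power therefore requires $k/\sqrt n\to\infty$ (Theorems 3 and 4).

The main idea is a new use for $\mathbf y^{\rm obs}$. We condition on a blurred summary of $\mathbf y^{\rm new}$, which is only approximately sufficient. We then use $\mathbf y^{\rm obs}$ to toss a coin whose unknown probability of heads exactly cancels the remaining dependence on the parameter. The constraints allow this coin to land heads with probability tending to one.

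Section 2 develops the check. Section 3 gives its calibration and power, and the lower bound on the split. Section 4 compares it with other checks, Section 5 treats latent variable models, and Section 6 discusses limitations. Proofs are in the appendix.

### 1.1 Related work

Li and Huggins (2022) independently proposed split checks and studied their asymptotic power. Bayarri and Berger (2000) proposed conditional and partial predictive $p$-values. Robins, van der Vaart and Ventura (2000) derived their asymptotic calibration and local power. The EPC is a conditional predictive check with a randomized conditioning statistic.

Conditioning on a sufficient statistic gives exact calibration for every diagnostic (Bartlett, 1937; Diaconis and Sturmfels, 1998). In curved and latent variable models it typically leaves no power. Barber and Janson (2022) therefore condition on a noisy, approximately sufficient statistic, and our blurring step follows their idea. Their method has been extended by Zhu and Barber (2023), by Xie and Huang (2025), who also study power and the use of unlabeled data, and by Bhaduri et al. (2025), who condition on posterior draws. These methods reach some models that ours does not, but their type I error bounds contain an approximation error. We remove that error and determine the cost of removing it.

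Using polynomial constraints to build an individual exact test goes back to Wijsman (1958) and Linnik (1968). McCormack (2025) develops an algebraic theory of unbiased tests for categorical data. Our tie-breaker is an elementary test of this kind. Our problem is different, because one set of replicates must calibrate all diagnostics. Universal inference (Wasserman, Ramdas and Balakrishnan, 2020) also obtains finite-sample validity from a split, but it is conservative and uses a likelihood ratio.

Our coin is a Bernoulli factory (Keane and O'Brien, 1994) with a fixed number of inputs. Lemma 1 is a multivariate bound of the type studied by Dümbgen, Samworth and Wellner (2021).

## 2 Exact Predictive Checks

A model $\mathcal P$ is a set of distributions for one observation on a standard Borel space $\mathcal Y$, with local latent variables integrated out. The data are i.i.d. and are split into $\mathbf y^{\rm obs}\in\mathcal Y^k$ and $\mathbf y^{\rm new}\in\mathcal Y^m$, where $m=n-k$. We write $\mathbf y^0=\mathbf y^{\rm new}$ and $Pf=\int f\,dP$.

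**Definition 1 (Exact check).** A *check* is a randomized procedure that maps all the data to replicates $\mathbf y^1,\dots,\mathbf y^R\in\mathcal Y^m$, side information $\Omega$, and a tie-breaker $\xi$. Under every $P\in\mathcal P$, the variable $\xi$ must be uniform on $[0,1]$ and independent of $(\Omega,\mathbf y^0,\dots,\mathbf y^R)$. For a real diagnostic $d$, put $d_i=d(\mathbf y^i,\Omega)$ and
$$
p_d=\frac1{R+1}\sum_{i=0}^R\big(\mathbf 1[d_i>d_0]+\xi\,\mathbf 1[d_i=d_0]\big).
$$
The check is *exact* if $p_d$ is uniform for every $P\in\mathcal P$ and every measurable $d$.

For example, $\Omega$ can be a posterior draw, which allows realized diagnostics.

**Constraints.** The input to our check is a list of features $\phi_i:\mathcal Y\to[-1,1]$ and polynomials $q_1,q_2,\dots$, each in finitely many variables, such that
$$
q_l(P\phi_1,P\phi_2,\dots)=0\qquad\text{for all }P\in\mathcal P. \tag{1}
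$$
A finite list is padded with zero polynomials. The check at *level* $j$ uses $q_1,\dots,q_j$. Let $\phi$ be the vector of features that they involve.

**Labels.** Each observation $y$ independently receives a label $x$ in the grid $\mathcal A=([-2,2]\cap j^{-1}\mathbb Z)^{\dim\phi}$. With probability $\varepsilon=1/(2j)$, the label is uniform on $\mathcal A$. Otherwise each coordinate of $\phi(y)/(1-\varepsilon)$ is rounded at random, without bias, to a neighboring grid value. Then
$$
\mathrm E[x\mid y]=\phi(y),\qquad\text{and each coordinate of }x\text{ has conditional variance at most }9/j. \tag{2}
$$
Every label has probability at least $\delta=\varepsilon/K$, where $K=|\mathcal A|$.

Let $Q=(Q_1,\dots,Q_j)$ be homogeneous polynomials on $\mathbb R^{\mathcal A}$, of a common degree $D\ge1$, with $Q_l(\pi)=q_l(\sum_a\pi_aa)$ on the probability simplex. The label distribution of every $P\in\mathcal P$ lies in the compact set
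$$
V=\Big\{\pi:\ \sum_a\pi_a=1,\ \min_a\pi_a\ge\delta,\ Q(\pi)=0\Big\}.
$$
Define the $K\times j$ matrix $J(\pi)$ by $J_{al}(\pi)=\pi_a\,\partial_aQ_l(\pi)$.

**Tuning.** The check uses a width $\rho\ge1$, an integer $M$, and $h=\lfloor k/4\rfloor$. Let $C_j$ be a sufficiently large constant depending only on the level and its polynomials, as specified in the appendix. The tuning is *admissible* if $C_j\rho\le M$ and $C_jM\le h$. If it is not, the check returns copies of $\mathbf y^{\rm new}$ and an independent uniform $\xi$.

**Algorithm 1 (EPC).** Label all observations, and take four disjoint parts of size $h$ from $\mathbf y^{\rm obs}$.

1. **Fit.** From part 1, compute any $\hat\pi\in V$ and any side information $\Omega$. The default $\hat\pi$ is a point of $V$ nearest to the label frequencies. The label distribution of a posterior draw is another choice.

2. **Blur.** Draw $\lambda$ uniformly from $[-\rho,\rho]^j$. Fix a label $a_0$, and draw independent $e_a$ uniformly from $[-\sqrt\rho,\sqrt\rho]$ for $a\ne a_0$. Set
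$$
u_a=\lfloor (J(\hat\pi)\lambda)_a+e_a\rfloor\quad(a\ne a_0),\qquad u_{a_0}=-\sum_{a\ne a_0}u_a .
$$
Let $w$ be the mass function of $u$ given $\hat\pi$. Let $r\le C_j\rho$ be a fixed integer bounding all possible $|u_a|$. Set $Z=N(\mathbf x^0)-u$, where $\mathbf x^0$ is the label sequence of $\mathbf y^{\rm new}$ and $N(\cdot)$ counts labels.

3. **Toss.** Expand the homogeneous polynomial
$$
A(\pi)=\prod_a\Big(\frac{\pi_a}{\hat\pi_a}\Big)^{\lfloor M\hat\pi_a\rfloor-u_a}\bigg\{\Big(\sum_a\pi_a\Big)^D+\frac{\lambda\cdot Q(\pi)}M\bigg\}^M=\sum_c\alpha_c\pi^c, \tag{3}
$$
and let $s$ be its degree. With $S$ the label counts of part 2 and $(\cdot)_c$ the falling factorial, put
$$
\hat A=\sum_c\alpha_c\frac{\prod_a(S_a)_{c_a}}{(h)_s},\qquad B=\Big(1-\frac{(D+1)M}h\Big)^{-K}e^{C_j\rho/M}.
$$
Toss a coin with probability of heads $\hat A/B$. Let $E$ be the event that it lands heads and that part 3 contains each label at least $2r$ times.

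4. **Replicate.** If $E$ fails, set every $\mathbf y^i=\mathbf y^{\rm new}$. Otherwise form a list $L_a$ for each label $a$. It contains the observations of $\mathbf y^{\rm new}$ with label $a$, in order, followed by the first $r-u_a$ such observations of part 3. Draw $\mathbf x^1,\dots,\mathbf x^R\in\mathcal A^m$ independently from
$$
\nu_Z(\mathbf x)\ \propto\ w(N(\mathbf x)-Z)\prod_a\hat\pi_a^{N_a(\mathbf x)}. \tag{4}
$$
Obtain $\mathbf y^i$ by replacing the $t$-th occurrence of each label $a$ in $\mathbf x^i$ with the $t$-th entry of $L_a$.

5. **Break ties.** The polynomial $\sum_lQ_l(\pi)^2$ is the mean of a function $\chi$ of $2D$ independent labels, with $|\chi|\le C_j/2$. For each of $\lfloor h/(2D)\rfloor$ disjoint blocks of part 4, toss a coin with probability of heads $1/2+\chi/C_j$. Let $\xi$ be the randomized upper-tail binomial $p$-value for the hypothesis that these coins are fair.

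### 2.1 Example

Consider a two-class latent class model for two variables with three levels each. Its table of probabilities has rank at most two, so we can take the cell indicators as features and the determinant as the constraint. The minimal sufficient statistic is the whole table of counts, so conditioning on it leaves no table to resample.

Ignore the label noise for a moment. Step 2 blurs the table by about $\rho\gg\sqrt n$ counts in the direction that changes the determinant, and by only $\sqrt\rho$ in other directions. Given $Z$, the unknown parameter enters the law of the table through $\prod_a\pi_a^{u_a}$. The first factor of (3) cancels this term.

By itself, that factor is too steep in $\pi$ to give a coin that usually lands heads. The second factor equals one on the model, so it leaves the cancellation intact. Off the model, it offsets the steep slope.

## 3 The distribution of EPC $p$-values

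**Theorem 1 (Exact calibration).** *For any model satisfying (1), any sample size and any tuning, the EPC is a well-defined exact check. Moreover, there is a statistic $U$, containing $\Omega$, given which $\mathbf y^0,\dots,\mathbf y^R$ are i.i.d. from a distribution that is the same for all $P\in\mathcal P$.*

The proof is in Appendix A.2. The reference distribution is therefore the Bayesian predictive distribution of $\mathbf y^{\rm new}$ given $U$, under every prior on $\mathcal P$.

Copies of the data would also be calibrated, so we must study power. Fix $P_0\in\mathcal P$, and let $L_0^2$ be the space of mean-zero functions in $L^2(P_0)$. The influence function of the $l$-th constraint is
$$
f_l=\nabla q_l(P_0\phi)\cdot(\phi-P_0\phi).
$$
Let $\mathcal N$ be the closed span of all the $f_l$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. For $f\in L^2_0$, write $G^if=m^{-1/2}\sum_tf(y^i_t)$.

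A *local alternative with score* $g\in L_0^2$ is a sequence $P_n$ with
$$
\int\big[\sqrt n\,(dP_n^{1/2}-dP_0^{1/2})-\tfrac12g\,dP_0^{1/2}\big]^2\to0 .
$$

When $k/\sqrt n\to\infty$, we use the tuning
$$
\omega=(k/\sqrt n)^{1/3},\quad \rho=\omega\sqrt n,\quad M=\lceil\omega^2\sqrt n\rceil,\quad j\to\infty\ \text{ with }\ C_j\le\log\omega\ \text{ eventually}. \tag{5}
$$
It does not depend on $P_0$, and it is admissible for large $n$.

**Theorem 2 (Power).** *Suppose $k/\sqrt n\to\infty$ and $k/n\to0$. Run the EPC with tuning (5) and the default fit. Let $P_0\in\mathcal P$ be arbitrary, and let $P_n$ be a local alternative with score $g$.*

*(a) For fixed $R$, under $P_n$, jointly in finite-dimensional distributions,*
$$
\begin{aligned}
G^0f&\leadsto W(f-\Pi f)+W_0(\Pi f)+\langle f,g\rangle,\\
G^if&\leadsto W(f-\Pi f)+W_i(\Pi f)+\langle f,g-\Pi g\rangle,\qquad i\ge1 .
\end{aligned}
$$
*Here $W,W_0,\dots,W_R$ are independent centered Gaussian processes with covariance $\langle\cdot,\cdot\rangle$.*

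*(b) Suppose $R\to\infty$ and $\sqrt m\,(d_0-c_n(\Omega))=G^0f+o_P(1)$ under $P_0$, for some centering $c_n$ and some $f$ with $\Pi f\neq0$. Then for every $\alpha\in(0,1)$,*
$$
P_n(p_d\le\alpha)\to1-\Phi\Big(z_{1-\alpha}-\frac{\langle\Pi f,g\rangle}{\|\Pi f\|}\Big).
$$

*(c) Under any fixed distribution that violates one of the constraints, $p_d\to0$ in probability for every diagnostic.*

Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The proof is in Appendix A.3. It also applies when $\hat\pi$ comes from a posterior that contracts at rate $k^{-1/2}$ in total variation.

By part (a), the replicates behave like data from which the misfit $\Pi g$ has been removed. In part (c), the coin lands tails and the rejection comes from the tie-breaker.

### 3.1 Data splitting for exact checks

We now bound the power of all exact checks, in any model. Consider the functions $\ell=\log(dP/dP_0)$ for which $P\in\mathcal P$ is equivalent to $P_0$ and $\ell\in L^2(P_0)$. Let $\mathcal L$ be the closed span of their centered versions $\ell-P_0\ell$.

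**Theorem 3 (Lower bound).** *Take any sequence of exact checks, with any numbers of replicates and any diagnostics. Let $P_n$ be a local alternative at $P_0\in\mathcal P$ with score $g$.*

*(a) If $k=o(\sqrt n)$ and $g\in\mathcal L$, then $p_d$ is asymptotically uniform under $P_n$.*

*(b) If $k\le\kappa\sqrt n$ and $g=t(\ell-P_0\ell)$, with $t>0$ and $\ell$ as above, then*
$$
\liminf_n\mathrm E_{P_n}[p_d]\ \ge\ \tfrac12\exp\{-t\kappa\,\mathrm{KL}(P_0\|P)\}.
$$

The proof is in Appendix A.4. It assumes only calibration, and does not assume that the replicates are exchangeable or conditionally independent.

## 4 A comparison of predictive checks

Call $\{P_\theta:\theta\in\Theta\}$ *smooth* if $\Theta$ is an open Euclidean set and the model is differentiable in quadratic mean. Identifiability is not required. At $P_0=P_\theta$, let $\mathcal T$ be the span of the scores, and let $g^\perp$ be the projection of $g$ onto $\mathcal T^\perp\subset L_0^2$.

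The model contains a local sequence with score $g-g^\perp$. Applying the Neyman–Pearson lemma to this sequence and $P_n$ bounds the limiting power of every level-$\alpha$ test on all $n$ observations by
$$
1-\Phi(z_{1-\alpha}-\|g^\perp\|). \tag{6}
$$
This is the usual power envelope (van der Vaart, 1998, Chapter 15). Call a sequence of checks *efficient at* $\theta$ if, for each local alternative with $g^\perp\ne0$, some sequence of diagnostics attains (6) at every $\alpha$.

**Definition 2.** A smooth model is *algebraic* if there are bounded features $\phi_1>0,\phi_2,\dots$ whose span is dense in each $L^2(P_\theta)$, and for which every $P_\theta\phi_i/P_\theta\phi_1$ is a rational function of $\theta$. A smooth model is *curved at* $\theta$ if $\mathcal L\not\subset\mathcal T$.

Curvature is a mild condition. Suppose the members of the model are equivalent and have square-integrable log-likelihood ratios. If the model is not curved at $\theta$, it lies inside an exponential family of dimension $\dim\mathcal T$.

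**Theorem 4 (Square-root law).** *Let $k=o(n)$.*

*(a) Every algebraic model has constraints for which $\mathcal N=\mathcal T^\perp$ at Lebesgue-almost every $\theta$. If $k/\sqrt n\to\infty$, the EPC with these constraints, tuning (5), the default fit and $R\to\infty$ is efficient at all such $\theta$.*

*(b) If a smooth model is curved at $\theta$ and $k/\sqrt n\not\to\infty$, then no sequence of exact checks is efficient at $\theta$.*

The proof is in Appendix A.5.

For comparison, take an equal-split HPC in a regular model whose posterior is asymptotically normal around an efficient estimator. For a diagnostic with influence function $f$, it standardizes the difference between two normalized sums: that of $f$ over $\mathbf y^{\rm new}$, and that of $f-f^\perp$ over $\mathbf y^{\rm obs}$. When $\mathcal N=\mathcal T^\perp$, the local shifts of the two checks are
$$
\text{HPC: }\ \frac{\langle f^\perp,g\rangle}{\sqrt{2(\|f\|^2+\|f-f^\perp\|^2)}},\qquad\qquad\text{EPC: }\ \frac{\langle f^\perp,g\rangle}{\|f^\perp\|}.
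$$
Asymptotically, the equal-split HPC needs at least twice as many observations to match the EPC.

## 5 Latent variable models

**Proposition 1.** *The following models, with fixed dimensions, are algebraic in a suitable parametrization:*

1. *Gaussian mixtures with at least two components, and free weights, means and covariances;*
2. *latent class models with at least two classes and positive probabilities;*
3. *centered Gaussian factor analysis and probabilistic PCA, with at least one factor;*
4. *latent Dirichlet allocation with positive topics, a fixed Dirichlet parameter and a fixed document length, where each document is one observation.*

*At every parameter, $\mathcal L=L_0^2$ in cases 1 and 2. In case 3, $\mathcal L$ is the space of all centered quadratic forms.*

The proof is in Appendix A.6. Gaussian mixtures are thus always curved, and cases 2 and 3 are curved unless they are saturated.

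For a Gaussian mixture, the transition is complete. When $k=o(\sqrt n)$, no exact check detects any local alternative. When $\sqrt n\ll k\ll n$, a single exact check is efficient at almost every parameter.

## 6 Discussion

In curved algebraic models, a split is unavoidable if a check is to be both efficient and exact for every diagnostic. Any split of larger order than $\sqrt n$ and smaller order than $n$ suffices at almost every parameter.

The results have several limits. The EPC is randomized, its label set grows quickly with the level, and we do not provide a practical implementation. Its power guarantees are asymptotic and pointwise. At singular parameters, calibration and Theorem 2 still hold, but $\mathcal N$ may be small and we make no optimality claim. The replicates also share most of their observations with $\mathbf y^{\rm new}$, so the power results do not cover diagnostics driven by a few points, such as the maximum.

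Some algebraic structure is necessary. On a finite sample space, $F(p_d\le\alpha)-\alpha$ is a polynomial in the data distribution $F$, and for an exact check it vanishes on the model. No exact check can therefore detect a distribution that satisfies all the polynomial identities of the model.

Natural next questions concern efficient computation, growing dimension and dependent data.

## References

- Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.
- Bartlett, M. S. (1937). Properties of sufficiency and statistical tests. *Proc. R. Soc. A* 160.
- Bayarri, M. J. and Berger, J. O. (2000). P values for composite null models. *JASA* 95.
- Bhaduri, R., Bhattacharyya, A., Barber, R. F. and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.
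- Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26.
- Dümbgen, L., Samworth, R. J. and Wellner, J. A. (2021). Bounding distributional errors via density ratios. *Bernoulli* 27.
- Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Li, J. and Huggins, J. H. (2022). Calibrated model criticism using split predictive checks. arXiv:2203.15897.
- Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* AMS.
- McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
- Moran, G. E., Blei, D. M. and Ranganath, R. (2024). Holdout predictive checks for Bayesian model criticism. *JRSS B* 86. arXiv:1908.00882.
- Robins, J. M., van der Vaart, A. and Ventura, V. (2000). Asymptotic distribution of P values in composite null models. *JASA* 95.
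- Rubin, D. B. (1984). Bayesianly justifiable and relevant frequency calculations for the applied statistician. *Ann. Statist.* 12.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS* 117.
- Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29.
- Xie, J. and Huang, D. (2025). A generalized framework for approximate co-sufficient sampling. arXiv:2506.12334.
- Zhu, W. and Barber, R. F. (2023). Approximate co-sufficient sampling with regularization. arXiv:2309.08063.

## Appendix A: Proofs

**Notation.** We write $|\cdot|$ for the Euclidean norm and $C$ for a constant that depends only on the level and its polynomials. Finitely many such constants occur. We take $C_j$ large enough for Algorithm 1 and the inequalities of A.1, and so that every $C$ is at most a fixed power of $C_j$. Under (5), this gives $C=\omega^{o(1)}$.

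For a local alternative, we use the standard expansion
$$
\log\prod_{t=1}^n\frac{dP_n}{dP_0}(y_t)=n^{-1/2}\sum_tg(y_t)-\tfrac12\|g\|^2+o_{P_0}(1),
$$
together with contiguity and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Chapter 6). When $k=o(n)$, the normalized sum may be replaced by $G^0g$.

### A.1 The coin

Let $\pi\in V$ and $\mu=\sum_a\pi_aa$. Euler's identity gives $\sum_aJ_{al}(\pi)=DQ_l(\pi)=0$. Differentiating $Q_l$ from $\pi$ toward the vertex $a$ then gives
$$
\partial_aQ_l(\pi)=\nabla q_l(\mu)\cdot(a-\mu). \tag{7}
$$
Since the columns of $J(\hat\pi)$ sum to zero, Step 2 always satisfies
$$
|u-J(\hat\pi)\lambda|\le C\sqrt\rho,\qquad |u|\le C\rho. \tag{8}
$$

Put $n_a=\lfloor M\hat\pi_a\rfloor-u_a$. For large $C_j$, admissibility gives $M\hat\pi_a/2\le n_a\le2M$ and $s\le(D+1)M\le h/2$. It also makes the coefficients of the braced polynomial in (3) nonnegative, because each coefficient of $(\sum_a\pi_a)^D$ is at least one. Hence every $\alpha_c\ge0$.

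**Lemma 1.** *Let $S,c$ be vectors of $K$ nonnegative integers, with sums $h$ and $s<h$. Then*
$$
\frac{\prod_a(S_a)_{c_a}}{(h)_s}\le(1-s/h)^{-K}\prod_a(S_a/h)^{c_a}.
$$

*Proof.* The left side vanishes unless $c\le S$, so assume this. Let $\mathrm{Po}(v;z)=e^{-z}z^v/v!$ and $H(z)=\max_v\mathrm{Po}(v;z)=\mathrm{Po}(\lfloor z\rfloor;z)$. The function $H$ is continuous. Off the integers, $(\log H)'=\lfloor z\rfloor/z-1\in[-1/z,0]$. So $H(z)$ is nonincreasing and $zH(z)$ is nondecreasing.

With $\tau=1-s/h$, direct substitution gives
$$
\frac{\prod_a(S_a)_{c_a}/(h)_s}{\prod_a(S_a/h)^{c_a}}=\frac{H(h)}{H(h-s)}\prod_{a:S_a>0}\frac{\mathrm{Po}(S_a-c_a;\tau S_a)}{H(S_a)} .
$$
The first ratio on the right is at most one. Each other ratio is at most $H(\tau S_a)/H(S_a)\le1/\tau$. ∎

**Lemma 2.** *Suppose the tuning is admissible. For $\pi$ in the simplex and $\Delta=\pi-\hat\pi$,*
$$
\log A(\pi)\le C_j\rho/M-M|\Delta|^2/C .
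$$
*If $\pi\in V$, then also $\log A(\pi)\ge-C(\rho/M+M|\Delta|^2)$.*

*Proof.* We have $\sum_a\Delta_a=0$, and $n_a=M\hat\pi_a-(J(\hat\pi)\lambda)_a+O(C\sqrt\rho)$ by (8). Taylor's theorem at $\hat\pi$, where $Q$ vanishes, gives
$$
\Big|\sum_an_a\frac{\Delta_a}{\hat\pi_a}+\lambda\cdot Q(\pi)\Big|\le C(\sqrt\rho\,|\Delta|+\rho|\Delta|^2). \tag{9}
$$
This constant does not depend on the choice of $C_j$.

For the upper bound, use $\log z\le z-1-\delta^2(z-1)^2/2$ on $[0,1/\delta]$, and $(1+z/M)^M\le e^z$ for $z\ge-M$. Since $n_a\ge M\hat\pi_a/2$,
$$
\log A(\pi)\le C\sqrt\rho\,|\Delta|+C\rho|\Delta|^2-\delta^2M|\Delta|^2/4 .
$$
For large $C_j$, the middle term is at most $\delta^2M|\Delta|^2/16$, and the first is at most $C_j\rho/M+\delta^2M|\Delta|^2/16$.

For $\pi\in V$, the braced factor in (3) equals one and $\pi_a/\hat\pi_a\ge\delta$. The lower bound follows from (9), from $\log z\ge z-1-(z-1)^2/(2\delta^2)$ on $[\delta,\infty)$, and from $2\sqrt\rho\,|\Delta|\le\rho/M+M|\Delta|^2$. ∎

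The lemmas give $0\le\hat A\le(1-s/h)^{-K}A(S/h)\le B$, so the coin is well defined. By the factorial moments of the multinomial, for any data distribution with label distribution $\pi$,
$$
\Pr(\text{heads}\mid\text{part 1},\lambda,u)=A(\pi)/B. \tag{10}
$$

### A.2 Proof of Theorem 1

Let $P\in\mathcal P$ have label distribution $\pi$, and condition throughout on part 1 and everything computed from it. Since $Q(\pi)=0$, the probability (10) depends on $(\lambda,u)$ only through $u$. Let $\beta(\pi)$ be the probability that part 3 has enough of each label. For a label sequence $\mathbf x$ with counts $N$,
$$
\begin{aligned}
\Pr(\mathbf x^0=\mathbf x,\,Z=z,\,E)&=\frac{\beta(\pi)}B\,w(N-z)\prod_a\pi_a^{N_a}\Big(\frac{\pi_a}{\hat\pi_a}\Big)^{\lfloor M\hat\pi_a\rfloor+z_a-N_a}\\
&=c(\pi,z)\,w(N-z)\prod_a\hat\pi_a^{N_a},
\end{aligned}
$$
where $c(\pi,z)$ does not depend on $\mathbf x$. So given $Z$ and $E$, the sequence $\mathbf x^0$ has exactly the law $\nu_Z$.

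Now condition also on all labels, on $(\lambda,u)$ and on the coin. The observations of $\mathbf y^{\rm new}$ and part 3 are then independent, each with law $P(\cdot\mid x=a)$ for its label $a$. On $E$, the lists are therefore independent, and $L_a$ consists of $Z_a+r$ i.i.d. draws from $P(\cdot\mid x=a)$. This law depends on the conditioning variables only through $Z$. Hence $\mathbf x^0$ and the lists are independent given $Z$ and $E$.

Every $\mathbf x$ in the support of $\nu_Z$ has $N_a(\mathbf x)\le Z_a+r$, so it can be filled from the lists. Filling $\mathbf x^0$ returns $\mathbf y^{\rm new}$.

Let $U$ record part 1, $\hat\pi$, $\Omega$ and $\mathbf 1_E$. On $E$ let it also record $Z$ and the lists, and off $E$ let it record $\mathbf y^{\rm new}$. Given $U$, the datasets $\mathbf y^0,\dots,\mathbf y^R$ are i.i.d. from a law that does not involve $P$.

The coins of Step 5 are fair under $P$, so $\xi$ is uniform. It uses only part 4, so it is independent of $(\Omega,\mathbf y^0,\dots,\mathbf y^R)$. Finally, $d_0,\dots,d_R$ are exchangeable, so the randomized rank $p_d$ is uniform. ∎

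### A.3 Proof of Theorem 2

Steps 1–3 are under $P_0$. Let $\pi^0$ be its label distribution and let $\mu^0=P_0\phi$. The label frequencies of part 1 have mean squared error at most $1/h$, and the default fit at most doubles their error. So $|\hat\pi-\pi^0|=O_P(k^{-1/2})$, uniformly in the level.

**Step 1: $\Pr(E)\to1$.** Under (5), both $\rho/M$ and $M/k$ are $O(1/\omega)$. Thus $B\to1$, and Lemma 2 gives $A(\pi^0)\to1$ in probability. By (10), the probability of heads tends to one. Eventually $2r\le h\delta/2$, so by Chebyshev's inequality part 3 falls short with probability at most $C/h\to0$.

**Step 2: if $f\perp\mathcal N$, then $G^1f-G^0f\to0$ in probability.** The difference is zero off $E$. On $E$, condition on part 1, $Z$, $\mathbf x^0$ and $\mathbf x^1$. Put $v=N(\mathbf x^1)-N(\mathbf x^0)$ and $\bar f_a=\mathrm E[f(y)\mid x=a]$, so that $|\bar f|\le C\|f\|$.

Both datasets use initial segments of the same lists. So $\sqrt m\,(G^1f-G^0f)$ has conditional mean $v\cdot\bar f$, and its conditional variance is at most
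$$
\sum_a|v_a|\,\mathrm E[f^2\mid x=a]\le C\rho\|f\|^2 .
$$
The vector $v$ is a difference of two points in the support of $w$. By (8), $v=J(\hat\pi)\lambda'+O(C\sqrt\rho)$ for some $\lambda'\in[-2\rho,2\rho]^j$. By (7) and (2),
$$
\sum_aJ_{al}(\pi^0)\bar f_a=\mathrm E\big[f(y)\,\nabla q_l(\mu^0)\cdot(x-\mu^0)\big]=\langle f,f_l\rangle=0 .
$$
Since $J$ is Lipschitz on the simplex, $|v\cdot\bar f|\le C\|f\|(\rho|\hat\pi-\pi^0|+\sqrt\rho)$. As $\rho=k/\omega^2$, we obtain $G^1f-G^0f=O_P(C\sqrt{\rho/m})=o_P(1)$.

**Step 3: if $f\in\mathcal N$, then**
$$
\mathrm E[\exp(\mathrm i\,G^0f)\mid U]\to\exp(-\|f\|^2/2)\quad\text{in probability}. \tag{11}
$$
Since $\mathrm E(G^0f-G^0f')^2=\|f-f'\|^2$, it suffices to treat a finite combination $f=\sum_lb_lf_l$. For large $n$, define
$$
\gamma(a)=\sum_lb_l\nabla q_l(\mu^0)\cdot(a-\mu^0),\qquad T=m^{-1/2}\sum_{i=1}^m\gamma(x^0_i).
$$
The function $\gamma$ has mean zero and is bounded uniformly in $n$. By (2), $\mathrm E(T-G^0f)^2=O(1/j)\to0$.

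Fix $t\in\mathbb R$, and tilt the labels of $\mathbf y^{\rm new}$ to $\pi^t_a=\pi^0_a(1+t\gamma(a)/\sqrt m)$. We show that this barely changes the law of $Z$.

Couple the tilted and untilted labels maximally, independently across observations. Each pair differs with probability $O(m^{-1/2})$. The difference $X$ of the count vectors therefore satisfies
$$
\mathrm EX=J(\pi^0)b',\qquad \mathrm E|X-\mathrm EX|^2=O(\sqrt m),\qquad\text{where } b'=t\sqrt m\,b .
$$
The vector $X$ has integer entries that sum to zero. So $u-X$ is the offset that Step 2 of the algorithm produces from $\lambda-b'$ and the numbers $e_a-(X-J(\hat\pi)b')_a$. Given $X$ and $\hat\pi$, the total variation distance between the laws of $u-X$ and $u$ is thus at most
$$
\frac{|b'|_1}{2\rho}+\frac{|X-J(\hat\pi)b'|_1}{2\sqrt\rho}
=O\Big(\frac1\omega\Big)+O_P\Big(C\,\frac{m^{1/4}+\sqrt{m/k}}{\sqrt\rho}\Big)=O_P\Big(\frac C{\sqrt\omega}\Big).
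$$
This tends to zero in probability. Hence the expected total variation distance between the tilted and untilted laws of $Z$, given part 1, tends to zero.

Let $\Lambda_t=\prod_i(1+t\gamma(x_i^0)/\sqrt m)$, and let $\mathcal F$ be generated by $Z$, part 1 and its outputs. The ratio of the two laws of $Z$ is $\mathrm E[\Lambda_t\mid\mathcal F]$, which therefore tends to one in $L^1$.

Also $\Lambda_t=\exp(tT-t^2\|f\|^2/2+o_P(1))$. Both $\Lambda_t$ and $e^{tT}$ are bounded in $L^2$, because $\gamma$ is bounded and centered. It follows that
$$
\mathrm E[e^{tT}\mid\mathcal F]\to e^{t^2\|f\|^2/2}\quad\text{in probability, for every }t .
$$
Every subsequence has a further subsequence on which this holds almost surely for all rational $t$, and hence for all $t$ by convexity. By the continuity theorem for moment generating functions, the law of $T$ given $\mathcal F$ converges weakly, in probability, to $N(0,\|f\|^2)$.

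By A.2, on $E$ the law of $T$ given $U$ is its law given $\mathcal F$ and $E$. This differs from its law given $\mathcal F$ by at most $\Pr(E^c\mid\mathcal F)=o_P(1)$ in total variation. This proves (11).

**Step 4: part (a).** Take $f^0,\dots,f^R\in L_0^2$ and put $f^*=\sum_i(f^i-\Pi f^i)$. Draw one extra replicate. By Step 2,
$$
\sum_{i=0}^RG^if^i=G^{R+1}f^*+\sum_{i=0}^RG^i\Pi f^i+o_{P_0}(1).
$$
The terms on the right are independent given $U$, and $\mathbf y^{R+1}\sim P_0^m$. By (11) and the central limit theorem, the characteristic function of the sum at one tends to
$$
\exp\Big(-\tfrac12\|f^*\|^2-\tfrac12\sum_i\|\Pi f^i\|^2\Big).
$$
This proves (a) under $P_0$. Under $P_n$, Le Cam's third lemma adds the limiting covariance with $G^0g$. That covariance is $\langle f,g\rangle$ for $G^0f$, and $\langle f,g-\Pi g\rangle$ for $G^if$ with $i\ge1$.

**Step 5: part (b).** Under $P_0$, each $(\mathbf y^i,\Omega)$ has the law of $(\mathbf y^0,\Omega)$. The expansion of the diagnostic therefore holds for each replicate. With Step 2,
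$$
\sqrt m\,(d_i-d_0)=G^i\Pi f-G^0\Pi f+\epsilon_i ,
$$
where the $\epsilon_i$, $i\geq1$, are identically distributed and tend to zero in probability. By Markov's inequality, the fraction of the $|\epsilon_i|$ above any fixed positive number tends to zero in probability.

The variables $G^i\Pi f$ are i.i.d. given $U$. By (11) and $R\to\infty$, their empirical distribution function converges uniformly, in probability, to that of $N(0,\|\Pi f\|^2)$. Thus
$$
p_d=1-\Phi(G^0\Pi f/\|\Pi f\|)+o_P(1).
$$
By contiguity this also holds under $P_n$, where $G^0\Pi f\leadsto N(\langle\Pi f,g\rangle,\|\Pi f\|^2)$.

**Step 6: part (c).** Suppose $|q_l(F\phi)|=\eta>0$, and let $\pi$ be the label distribution of $F$. Once $j\ge l$, we have $|Q_l(\pi)|=\eta$, so $|\pi-\hat\pi|\ge\eta/C$. By Lemma 2 and (10), the probability of heads tends to zero. Hence $p_d=\xi$ with probability tending to one.

The tie-breaker uses at least $h/C$ independent coins, each with bias at least $\eta^2/C_j$. Since $h$ grows faster than every power of $C_j$, Chebyshev's inequality gives $\xi\to0$ in probability. ∎

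### A.4 Proof of Theorem 3

Let $I$ be uniform on $\{1,\dots,R\}$ and independent of everything else. Write $\ell(\mathbf y)=\sum_t\ell(y_t)$ and $\mathrm{KL}=\mathrm{KL}(P_0\|P)=-P_0\ell$.

**Lemma 3.** *For an exact check, $(\mathbf y^0,\mathbf y^I)$ is an exchangeable pair under every member of $\mathcal P$. Moreover,*
$$
\mathrm E_{P_0}\big(|\ell(\mathbf y^I)-\ell(\mathbf y^0)|-k\,\mathrm{KL}\big)_+\le2+2\sqrt{k\operatorname{Var}_{P_0}\ell}. \tag{12}
$$

*Proof.* Exactness gives $\mathrm Ep_d=1/2$, which is equivalent to $\Pr(d_I>d_0)=\Pr(d_I<d_0)$. For disjoint measurable sets $H_1,H_2\subset\mathcal Y^m$, apply this to the diagnostics $\mathbf 1_{H_1}+2\cdot\mathbf 1_{H_2}$ and $2\cdot\mathbf 1_{H_1}+\mathbf 1_{H_2}$. Subtracting the two identities gives
$$
\Pr(\mathbf y^0\in H_1,\ \mathbf y^I\in H_2)=\Pr(\mathbf y^0\in H_2,\ \mathbf y^I\in H_1).
$$
Splitting general sets into their intersection and differences extends this to all rectangles. So the pair is exchangeable.

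The density of its law under $P$ with respect to its law under $P_0$ is
$$
e^{\ell(\mathbf y^0)}\,\Gamma(\mathbf y^0,\mathbf y^I),\qquad\text{where }\ \Gamma(\mathbf y^0,\mathbf y^I)=\mathrm E_{P_0}[e^{\ell(\mathbf y^{\rm obs})}\mid\mathbf y^0,\mathbf y^I].
$$
Both laws are symmetric, so this density is almost surely symmetric. That is,
$$
\ell(\mathbf y^I)-\ell(\mathbf y^0)=\log\Gamma(\mathbf y^0,\mathbf y^I)-\log\Gamma(\mathbf y^I,\mathbf y^0).
$$
The two terms on the right have the same law. Since $\mathrm E\Gamma=1$, we have $\mathrm E(\log\Gamma)_+\le1$. Jensen's inequality gives $\log\Gamma\ge\mathrm E[\ell(\mathbf y^{\rm obs})\mid\mathbf y^0,\mathbf y^I]$, so
$$
\mathrm E(-\log\Gamma-k\,\mathrm{KL})_+\le\mathrm E|\ell(\mathbf y^{\rm obs})+k\,\mathrm{KL}|\le\sqrt{k\operatorname{Var}_{P_0}\ell}.
$$
Each term thus has expected distance at most $1+\sqrt{k\operatorname{Var}_{P_0}\ell}$ from the interval $[-k\,\mathrm{KL},0]$. This proves (12). ∎

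**Part (a).** If $g=0$, the likelihood ratio tends to one and the claim follows from exactness. So let $g\ne0$.

By (12), $G^Ig-G^0g\to0$ in $P_0$-probability when $g$ is a finite combination of centered log-likelihood ratios. Since $\mathbf y^I\sim P_0^m$, approximation in $L^2$ extends this to every $g\in\mathcal L$.

After a strictly increasing transformation, we may assume $d>0$. Fix an interval $H$. Let $d^*$ equal $d$ on datasets whose normalized sum of $g$ lies in $H$, and zero on the others. Let $\eta_n$ be the fraction of replicates for which $\mathbf 1[G^ig\in H]\ne\mathbf 1[G^0g\in H]$. The limit law of $G^0g$ is continuous, so $\mathrm E\eta_n\to0$.

If $G^0g\in H$, then $|p_{d^*}-p_d|\le\eta_n$. Otherwise $|p_{d^*}-\xi|\le\eta_n$. Exactness for $d^*$ now gives, for every Lipschitz function $\psi$,
$$
\int_0^1\psi=\mathrm E_{P_0}\big[\psi(p_d)\mathbf 1[G^0g\in H]\big]+P_0(G^0g\notin H)\int_0^1\psi+o(1).
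$$
So under $P_0$, the pair $(p_d,G^0g)$ converges to a uniform variable and an independent normal variable. The likelihood ratio is asymptotically a function of $G^0g$. By Le Cam's third lemma, $p_d$ remains asymptotically uniform under $P_n$.

**Part (b).** Let $\Lambda^i=(dP_n^m/dP_0^m)(\mathbf y^i)$. Since $\mathbf y^0$ and $\mathbf y^I$ both have law $P_0^m$, the likelihood expansion and (12) give
$$
\log\Lambda^I\ge\log\Lambda^0-t\kappa\,\mathrm{KL}-o_{P_0}(1).
$$
By contiguity, $\Lambda^0$ is uniformly integrable and $\mathrm E_{P_0}\Lambda^0\to1$. Hence $\liminf\mathrm E_{P_0}\min(\Lambda^0,\Lambda^I)\ge e^{-t\kappa\mathrm{KL}}$.

Because $k=o(n)$, the total variation distance between $P_n^k$ and $P_0^k$ tends to zero. With $\zeta=\mathbf 1[d_I>d_0]+\frac12\mathbf 1[d_I=d_0]$, we get
$$
\mathrm E_{P_n}p_d=\frac{\frac12\mathrm E_{P_0}\Lambda^0+R\,\mathrm E_{P_0}[\Lambda^0\zeta]}{R+1}+o(1). \tag{13}
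$$

The pair $(\mathbf y^0,\mathbf y^I)$ is also exchangeable jointly with $\Omega$. To see this, multiply the two diagnostics in the proof of Lemma 3 by the indicator of any event determined by $\Omega$. Swapping the pair turns $\zeta$ into $1-\zeta$, so
$$
\mathrm E_{P_0}[\Lambda^0\zeta]=\tfrac12\mathrm E_{P_0}[\Lambda^0\zeta+\Lambda^I(1-\zeta)]\ge\tfrac12\mathrm E_{P_0}\min(\Lambda^0,\Lambda^I).
$$
The same lower bound holds for $\frac12\mathrm E_{P_0}\Lambda^0$. Substituting into (13) proves (b). ∎

### A.5 Proof of Theorem 4

**Part (a).** Rescale the features into $[-1,1]$, and put $\mu_i(\theta)=P_\theta\phi_i/P_\theta\phi_1$. Choose a maximal algebraically independent subfamily $(\mu_b)_{b\in\mathcal B}$. It is finite, because these are rational functions of finitely many variables. By the Jacobian criterion for algebraic independence, the gradients $\nabla\mu_b$, $b\in\mathcal B$, are linearly independent for almost every $\theta$.

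For each other index $i\ge2$, choose a nonzero polynomial $\sigma_i$ with $\sigma_i(\mu_{\mathcal B},\mu_i)\equiv0$ and with least degree in its last variable. By minimality, $\partial_i\sigma_i(\mu_{\mathcal B},\mu_i)$ is a nonzero rational function, so it is nonzero almost everywhere. Take as constraints
$$
q_i(z)=z_1^{\deg\sigma_i}\,\sigma_i(z_{\mathcal B}/z_1,\ z_i/z_1).
$$

Fix $\theta$ outside these countably many null sets, and put $\psi_i=\phi_i-\mu_i\phi_1$. The map $f\mapsto f-(P_\theta f/P_\theta\phi_1)\phi_1$ is continuous from $L^2$ onto $L^2_0$. So the $\psi_i$ span a dense subspace of $L_0^2$.

The influence function of $q_i$ is a nonzero multiple of
$$
(\partial_i\sigma_i)\,\psi_i+\sum_{b\in\mathcal B}(\partial_b\sigma_i)\,\psi_b .
$$
Every $\psi_i$ therefore lies in the closed subspace $\mathcal N+\operatorname{span}(\psi_b:b\in\mathcal B)$. So $\mathcal N$ has codimension at most $|\mathcal B|$.

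Let $s_\theta$ be the score vector. Differentiability in quadratic mean gives $\nabla P_\theta\phi_i=P_\theta(\phi_is_\theta)$ for bounded $\phi_i$. Differentiating the constraints then shows $\mathcal N\perp\mathcal T$. Also $P_\theta(\psi_bs_\theta)=(P_\theta\phi_1)\nabla\mu_b$, which shows $\dim\mathcal T\ge|\mathcal B|$. Together these give $\mathcal N=\mathcal T^\perp$.

Finally, take the sample mean of $g$ as the diagnostic. Theorem 2(b) gives the shift $\|g^\perp\|$, which attains (6).

**Part (b).** Pass to a subsequence on which $k\le\kappa\sqrt n$. Since $\mathcal T$ is closed and $\mathcal L\not\subset\mathcal T$, some $\ell$ has $\eta=\|(\ell-P_0\ell)^\perp\|>0$.

Suppose the checks are efficient, and take $g=t(\ell-P_0\ell)$. For suitable diagnostics, $p_d$ then converges in law under $P_n$ to $1-\Phi(Y+t\eta)$, with $Y$ standard normal. So
$$
\mathrm E_{P_n}p_d\to\Phi(-t\eta/\sqrt2)\le\tfrac12e^{-t^2\eta^2/4}.
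$$
For $t>4\kappa\,\mathrm{KL}/\eta^2$, this contradicts Theorem 3(b). ∎

### A.6 Proof of Proposition 1

All four models have positive densities that are smooth in the parameter, with continuous Fisher information. They are therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

**The models are algebraic.** In cases 2 and 4, the sample space is finite and the cell probabilities are polynomials in the parameters. Take $\phi_1=1$ and the cell indicators.

In cases 1 and 3, take the monomials in $y$ multiplied by $\phi_1(y)=e^{-|y|^2/2}$. If $f\in L^2(P_\theta)$ is orthogonal to all of them, the signed measure $f\phi_1\,dP_\theta$ has an entire Fourier transform whose derivatives vanish at zero. So $f=0$, and the span is dense.

The ratios $\mu_i$ are the moments of $P_\theta$ tilted by $\phi_1$. In case 3, the tilted law is $N(0,(\Sigma^{-1}+I)^{-1})$, whose moments are rational in the loadings and noise variances. In case 1, it is again a Gaussian mixture. Its weights, means and covariances form a smooth reparametrization with smooth inverse, and its moments are polynomial in them.

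**The space $\mathcal L$.** In cases 1–3 all log-likelihood ratios are square integrable. So $\mathcal L$ contains the centered log-ratio of any two members of the model.

In case 1, letting components coincide shows that the model contains $N(0,I)$ and all its mixtures with $N(b,I)$. Up to constants, their log-ratios are the functions $\log(1+e^{b\cdot y-c})$, for arbitrary $b$ and $c$. Rescaling and taking a uniform limit gives $(b\cdot y-c)_+$. If $f\in L_0^2$ is orthogonal to all of these, differentiating in $c$ shows that $f\,dP_0$ vanishes on every half-space. By the Cramér–Wold theorem, $f=0$.

In case 2, compare the uniform distribution with its equal mixture with a product distribution tending to a point mass. The log-ratio converges to a constant plus a nonzero multiple of that cell's indicator. The centered indicators span $L_0^2$.

In case 3, each log-ratio is a quadratic form plus a constant. The model's precision matrices include $I$ and $I-vv^\top$ for all $|v|<1$. Their differences span all symmetric matrices. ∎
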